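# Covariate Adjustment in Broken Randomized Experiments: A Sharp Threshold for Instrument Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a randomized experiment suffers from non-compliance and truncation-by-death, principal ignorability is usually credible only within fine covariate strata. Each refinement leaves fewer units per stratum and so weakens the instrument. We determine how far this adjustment can go. For an experiment with $K$ strata, we obtain finite-sample upper and lower bounds on the minimax risk at every stratum size and instrument strength. Let $F$ be the guaranteed first-stage strength of a stratum, and suppose that strata contain many more than $\log K$ units. Consistent estimation is possible exactly when $F(\log K)^3\to\infty$. Efficient estimation has a sharp threshold at $F=\gamma_*\log K$, where $\gamma_*$ is a universal constant between $0.069$ and $0.106$. Below the threshold we identify the exact exponent of the minimax risk. Above it we construct an efficient estimator with a valid Wald interval, whereas the usual product-rate condition asks for $F\gg K$. The results also cover the complier effect with missing outcomes and the instrumental variable estimand of the population average effect.

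## 1 Introduction

### 1.1 Covariates in broken randomized experiments

Randomization controls which treatment is offered, but not what happens afterwards. Participants may take a different treatment, and their outcome may cease to exist because they die or have no job. Liu, Peng, Zhang and Deng (2024) study both problems together. Their target population consists of survived compliers, who follow either assignment and have an outcome under either treatment. Under principal ignorability, the average effect in this population is a difference of two Wald ratios, and its sample analogue is asymptotically normal.

Principal ignorability rules out common causes of survival under one treatment and the outcome under the other. It is therefore natural to assume it only given baseline covariates. Liu et al. name covariate adjustment as a main limitation of their analysis. They give an identification formula with covariates and suggest building estimators from its efficient influence function. The formula divides by the share of surviving compliers at every covariate value. Finer strata make the assumption more plausible, but they make these denominators harder to estimate.

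**Example 1 (Training programs).** The Job Corps data analyzed by Liu et al. contain 9240 participants, about 28% of whom are compliers. The instrument is strong in the whole sample. Crossing gender, age, education and work history easily gives several hundred strata, each with only a few employed compliers.

**Example 2 (Natural experiments).** Season of birth changes schooling for a small fraction of people. A wage analysis may condition on birth cohort and local labor market to account for selection into employment. The strata can then be large, while the instrument is weak in all of them.

Let $K$ be the number of strata, and let $F$ be the squared signal-to-noise ratio of the denominator in one stratum. A stratum effect has error of order $F^{-1/2}$, so one hopes for error of order $(KF)^{-1/2}$ in the average. The usual analysis of plug-in and influence-function estimators leaves a second-order remainder of order $1/F$. This is negligible only if $F\gg K$. We ask what strength is actually needed.

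### 1.2 Principal stratification and weak instruments

Principal stratification (Frangakis and Rubin, 2002) has been applied to several post-treatment events through parametric mixtures (Mattei and Mealli, 2007; Frumento et al., 2012) and bounds (Chen and Flores, 2015). For one intermediate variable, Jiang, Yang and Ding (2022) give multiply robust estimators under principal ignorability, and Chen, Harhay and Li (2026) study sensitivity to that assumption.

Without truncation, the stratum denominators cancel, and the complier effect is a single ratio of two averages (Frölich, 2007). Ma (2023) uses this structure for identification-robust inference with many covariates. Models with many weak instruments and a common effect also allow pooling before dividing (Mikusheva and Sun, 2022). Neither simplification is available here. Andrews and Armstrong (2017) show that a Wald ratio with a denominator of known sign has an unbiased estimator, although its variance is infinite. For a class that includes averages of Wald ratios, Smucler, Robins and Rotnitzky (2025) show that uniformly consistent estimation is impossible if the instrument can be arbitrarily weak.

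The closest minimax result is that of Zeng et al. (2024), who study an unconfounded treatment with many strata under positivity. Lee and Weidner (2021) use polynomial weights to bound effects in small strata with limited overlap. In both papers the denominator is a probability. Ours is a difference of two probabilities, so its noise does not vanish when it approaches zero.

Our tools have a long history. Unbiased estimation of an approximating polynomial, paired with moment-matching priors, is due to Lepski, Nemirovski and Spokoiny (1999). It was developed by Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). Wu and Yang (2019) use Chebyshev polynomials to exploit a lower bound on the parameters, and obtain a stretched-exponential risk for support size. The duality between linear estimators and pairs of priors, and its use with complex analysis, follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Bias correction by higher-order U-statistics in causal inference is due to Robins et al. (2008).

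### 1.3 Contribution and organization

Theorem 1 gives the minimax risk up to constants, including a constant in an exponent, and yields a necessary and sufficient condition for consistency. Theorem 2 gives the exact exponent when $F$ is proportional to $\log K$. Theorem 3 shows that full efficiency is attained as soon as $F/\log K$ passes the point where this exponent reaches $1/2$. Together they replace the requirement $F\gg K$ by a sharp logarithmic threshold.

Section 2 sets up the problem. Section 3 presents the estimator and the results, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework, estimands and identification

### 2.1 Notation and assumptions

Let $X\in\{1,\dots,K\}$ be the baseline stratum. Each stratum has $2m$ units, $m\ge2$, of which $m$ are assigned to $Z=1$ and $m$ to $Z=0$. Write
$$n=Km,\qquad L=\log(eK).$$
Let $D$ be the treatment received, $S$ the survival indicator, and $Y\in[0,1]$ the outcome, which is defined when $S=1$. We set $SY=0$ when $S=0$.

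**Assumption 1 (Stratified randomization).** Units are independent. Within a stratum, their potential variables are identically distributed and independent of assignment. Observed variables equal the potential variables under the realized assignment and treatment.

**Assumption 2 (Monotone compliance and exclusion).** $D(1)\ge D(0)$, and the potential survival status $S(d)$ and outcome $Y(d)$ depend only on the treatment $d$ received.

A complier has $D(1)>D(0)$. A survived complier, denoted by $G=cl$, also has $S(1)=S(0)=1$. Define
$$p_k=P(\text{complier}\mid X=k),\qquad b_{dk}=P\{\text{complier},\,S(d)=1\mid X=k\},$$
$$\mu_{dk}=E\{Y(d)\mid \text{complier},\,S(d)=1,\,X=k\},\qquad a_{dk}=b_{dk}\mu_{dk},$$
with $\mu_{dk}=0$ if $b_{dk}=0$.

**Assumption 3 (Conditional principal ignorability).** $E\{Y(d)\mid G=cl,X=k\}=\mu_{dk}$ whenever the left side is defined.

The estimand is
$$\tau=\frac{\bar\psi}{\bar w},\qquad \bar\psi=\frac1K\sum_k w_k(\mu_{1k}-\mu_{0k}),\qquad \bar w=\frac1K\sum_kw_k .$$
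All results hold for each of the following two choices of weights. Fix $\varepsilon\in(0,1/3]$.

**Assumption 4 (Target population).** One of the following is specified.

(a) $S(1)\ge S(0)$, and $w_k=b_{0k}$.

(b) $b_{dk}\ge\varepsilon p_k$ for all $d,k$, and $w_k=p_k$.

Under (a), $\tau=E\{Y(1)-Y(0)\mid G=cl\}$ is the covariate-adjusted estimand of Liu et al. Under (b), the stratum contrasts are standardized to all compliers, in the spirit of their interventionist estimand, and survival need not be monotone. In both cases $w_k\le b_{dk}/\varepsilon$.

**Assumption 5 (Relevance).** $\bar w\ge\delta>0$, and $b_{dk}\ge\beta$ for all $d,k$, where $0\le\beta\le\delta$.

Taking $\beta=0$ allows strata without compliers. Taking $\delta=\beta$ imposes only the floor in each stratum.

### 2.2 Identification and the estimation problem

Within stratum $k$, pair the units of the two arms without looking at the data. For each pair, take the value in arm 1 minus the value in arm 0 of
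$$DS,\qquad -(1-D)S,\qquad DSY,\qquad -(1-D)SY .$$
Call these differences $V^b_1,V^b_0,V^a_1,V^a_0$. Let $V^w=V^b_0$ in case (a), and let $V^w$ be the difference in $D$ in case (b). Always-takers and never-takers contribute equally to both arms, so
$$E V^b_d=b_{dk},\qquad EV^a_d=a_{dk},\qquad EV^w=w_k .$$
This is the identification argument of Liu et al. Every difference lies in $[-1,1]$ and has variance at most $1/2$. Hence the squared mean of a stratum's estimated denominator is at least
$$F=2m\beta^2$$
times its variance. Thus $F$ is a guaranteed noncentrality for the first-stage $F$ statistic in each stratum.

Let $\mathcal P(\delta,\beta)$ be the set of laws satisfying Assumptions 1–5. The minimax risk is
$$\mathcal R(\delta,\beta)=\inf_{\widetilde\tau}\ \sup_{\mathcal P(\delta,\beta)}E|\widetilde\tau-\tau| .$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\varepsilon$.

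## 3 Estimation and inference

### 3.1 An estimator that does not divide within strata

Drop the subscripts $d,k$. We need to estimate $\psi=wa/b$. Take a real polynomial $R$ of degree less than $m$ with $R(0)=1$, and write
$$Q(b)=\frac{1-R(b)}{b}=\sum_jQ_jb^j .$$
With $(m)_j=m(m-1)\cdots(m-j+1)$, define
$$\widehat\psi=\sum_j\frac{Q_j}{(m)_{j+2}}\ \sum_{i,i',i_1,\dots,i_j\ \text{distinct}}V^w_iV^a_{i'}V^b_{i_1}\cdots V^b_{i_j}. \tag{1}$$
Its mean is $\psi\{1-R(b)\}$. The inner sum is $j!$ times the coefficient of $xyz^j$ in $\prod_i(1+xV^w_i+yV^a_i+zV^b_i)$, so it is easy to compute.

Let $\widehat w$ be the average of $V^w$ over all pairs, and put
$$\widehat\tau=\frac{K^{-1}\sum_k(\widehat\psi_{1k}-\widehat\psi_{0k})}{\widehat w}.$$
We clip $\widehat\tau$ to $[-2,2]$ and set it to zero if $\widehat w\le0$.

For an explicit choice of $R$, let $T_J$ be the Chebyshev polynomial of degree $J$ and take the shifted Fejér polynomial
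$$R(b)=\frac{f_J(b-\beta)}{f_J(-\beta)},\qquad f_J(x)=\frac{1-T_J(1-2x)}{2J^2x},\qquad J=\min\Big\{\lfloor m/2\rfloor,\ \big\lceil(2m)^{1/4}(\lambda L)^{3/4}\big\rceil\Big\}. \tag{2}$$
Denote the resulting estimator by $\widehat\tau(\beta,\lambda)$.

### 3.2 The minimax risk

The quantity
$$h=m^{-1/2}\min(m,L)^{-3/2}$$
acts as the smallest complier share that the experiment can resolve.

**Theorem 1.** *Let*
$$r(t)=\min\left\{1,\ \frac{n^{-1/2}+h\exp(-t\sqrt{\beta/h})}{\delta}\right\}.$$
*For all $K\ge1$, $m\ge2$, $0<\delta\le1/4$ and $0\le\beta\le\delta$,*
$$c\,r(C)\le\mathcal R(\delta,\beta)\le C\,r(c).$$
*The upper bound is attained by $\widehat\tau(\beta,1/10)$. In particular, $\mathcal R(\delta,\beta)\to0$ if and only if $m\delta^2\min(m,L)^3\to\infty$.*

**Remark 1.** If everyone survives, $\tau$ is the complier average effect, and the pooled Wald ratio has risk $O\{1/(\delta\sqrt n)\}$ for every $K$. With truncation, $\beta=0$ and $m\ge L$, the risk is instead of order $\min[1,\{K/(n\delta^2L^3)\}^{1/2}]$. The parametric rate is lost whenever $K$ diverges. Consistency remains possible even when the first-stage noncentrality tends to zero in every stratum.

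### 3.3 The sharp threshold

Theorem 1 places the transition to the parametric rate at $F\asymp\log K$. Its exact location is determined by an extremal problem for weighted polynomials, of the general kind studied by Saff and Totik (1997).

For $A>1$, let $d_A(z)$ be the distance from $z\in\mathbb C$ to $[1,A]$. Call a real polynomial $R$ and a number $t>0$ *admissible for $(A,\gamma)$* if
$$|R|\le1\ \text{ on }[1,A],\qquad \log|R(z)|\le\frac t2\{1+\gamma\,d_A(z)^2\}\ \text{ on }\mathbb C. \tag{3}$$
The first condition controls bias and the second controls variance. For $\gamma>0$, define
$$\rho_A(\gamma)=\sup_{(R,t)\ \text{admissible}}\frac{\log|R(0)|}{t},\qquad \rho(\gamma)=\inf_{A>1}\rho_A(\gamma).$$

**Proposition 1.** *The function $\rho$ is concave, continuous and strictly increasing. It satisfies*
$$\frac23(3\gamma)^{1/4}\le\rho(\gamma)\le\frac5{2\pi}\arctan\{(4\gamma)^{1/4}\},$$
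*where the lower bound holds for all $\gamma$ and the upper bound for $\gamma<1/4$. Hence $\rho(\gamma)=1/2$ has a unique solution $\gamma_*$, and*
$$0.069<\tfrac14\tan^4(\pi/5)\le\gamma_*\le\tfrac{27}{256}<0.106 .$$

**Theorem 2.** *Suppose that $K\to\infty$, $m/L\to\infty$ and $F/L\to\gamma\in(0,\infty)$. Then*
$$\mathcal R(\beta,\beta)=K^{-\min\{\rho(\gamma),\,1/2\}+o(1)} .$$
*For $\gamma<\gamma_*$, every estimator therefore misses the parametric rate $(KF)^{-1/2}$ by a power of $K$.*

Above the threshold, not even a constant factor is lost. Let $\omega_{dk}=w_k/b_{dk}$. For pair $i$ in stratum $k$, let $\phi_{ki}$ be the centered version of
$$\sum_{d=0}^1(2d-1)\big(\omega_{dk}V^a_d+\mu_{dk}V^w-\omega_{dk}\mu_{dk}V^b_d\big)-\tau V^w .$$
Then $\phi_{ki}/\bar w$ is the influence function that the delta method gives for fixed $K$. It is the efficient one when the stratum laws are locally unrestricted.

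Put $v=K^{-1}\sum_k\operatorname{var}(\phi_{k1})$. Let $\widehat v$ be the average of the corresponding sample variances. In computing it, replace $\tau$ by its estimator, and replace $\mu_{dk}$ and $\omega_{dk}$ by ratios of sample means clipped to $[0,1]$ and $[0,1/\varepsilon]$. A ratio with a nonpositive denominator is set to zero.

**Theorem 3.** *Suppose that $K\to\infty$, $m/L\to\infty$ and $\liminf F/L>\gamma_*$. There is an estimator $\widehat\tau$ such that, uniformly over $\mathcal P(\beta,\beta)$,*
$$\sqrt n\,\bar w\,(\widehat\tau-\tau)=n^{-1/2}\sum_{k,i}\phi_{ki}+o_P(1). \tag{4}$$
*For any $v_0>0$, the coverage of $\widehat\tau\pm z_{1-\alpha/2}\,\widehat v^{1/2}/(\widehat w\sqrt n)$ tends to $1-\alpha$, uniformly over the laws with $v\ge v_0$. If $F\ge\gamma L$ for a fixed $\gamma>27/256$, one may take the explicit estimator $\widehat\tau\big(\sqrt{\gamma L/(2m)},\,1/3\big)$.*

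Table 1 summarizes the results.

**Table 1.** Minimax risk when $\delta=\beta$, $K\to\infty$ and $m/\log K\to\infty$.

| Strength per stratum | Best possible performance |
|---|---|
| $F=O\{(\log K)^{-3}\}$ | No consistent estimator |
| $(\log K)^{-3}\ll F\ll\log K$ | Risk $\exp[-\Theta\{F^{1/4}(\log K)^{3/4}\}]$ |
| $F\sim\gamma\log K$, $\gamma<\gamma_*$ | Risk $K^{-\rho(\gamma)+o(1)}$ |
| $F\ge\gamma\log K$, $\gamma>\gamma_*$ | Efficient estimation and Wald inference |

**Remark 2.** Efficiency does not require the first stage to be detectable in every stratum. In the family of Supplement C with all $b_{1k}=\beta$ and $F=\gamma L$, an estimated denominator is negative with probability $K^{-\gamma/2+o(1)}$. At $\gamma=1/9$, about $K^{17/18}$ strata show the wrong sign, and the explicit estimator is still efficient.

**Remark 3.** The indicator $S$ may instead record whether the outcome is observed. Under latent ignorability and exclusion for response (Frangakis and Rubin, 1999), both given $X$, the estimand in case (b) is the ordinary complier average effect. The three theorems then describe non-compliance with attrition.

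**Remark 4.** If everyone survives and $w_k\equiv\beta=\delta$, then $\tau$ is the unweighted average of stratum Wald ratios. This is the functional that identifies the population average effect in Wang and Tchetgen Tchetgen (2018). The three theorems hold for it as well. The upper bounds are unchanged, and the change in the lower bounds is given in Supplement C.

## 4 Discussion

A broken experiment can support much finer adjustment than first-order theory suggests. With a common floor $\beta$, the condition $F\gg K$ allows $K\ll(n\beta^2)^{1/2}$ strata. Theorem 3 allows $K\log K$ to be a constant multiple of $n\beta^2$, and Theorem 2 shows that the multiple it allows cannot be increased.

The results have several limitations. First, $\gamma_*$ is characterized and bracketed, but we have no closed form for it. The threshold is asymptotic, and factors of size $K^{o(1)}$ may matter at realistic sample sizes. We report no numerical study.

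Second, the floor $\beta$ is an assumption, and near the threshold it cannot be checked stratum by stratum. The estimator $\widehat\tau(0,1/10)$ needs no floor and is rate-optimal without one.

Third, we treat equal, balanced strata with unrelated laws. The variance bound in Supplement A applies to one stratum at a time, but the sharp threshold for very unequal strata is left open. Smoothness across strata would be additional information and could lower the threshold.

## Supplementary Material

### A. One stratum

Fix $d,k$. Put $\mu=a/b\in[0,1]$ and $\omega=w/b\in[0,1/\varepsilon]$, both taken as zero if $b=0$. Let $\Lambda$ be the sample mean of $\omega V^a+\mu V^w-\omega\mu V^b$. Then $E\Lambda=\psi$ and $\operatorname{var}\Lambda\le C/m$.

The next lemma combines Hoeffding's (1948) variance formula with the Gaussian norm of Bargmann (1961).

**Lemma 1.** *Let $R(0)=1$, $\deg R<J\le m/2$ and $\sigma^2=1/\{2(m-J)\}$. Suppose that, for some $\kappa\in(0,1)$,*
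$$(1+|\zeta|/\sigma)\,|R(\zeta)|\le M\exp\{\kappa|\zeta-b|^2/(2\sigma^2)\}\quad\text{for all }\zeta\in\mathbb C. \tag{5}$$
*Then the estimator (1) satisfies*
$$|E(\widehat\psi-\Lambda)|\le \frac{b|R(b)|}{\varepsilon},\qquad E(\widehat\psi-\Lambda)^2\le C_{\kappa,\varepsilon}\,\sigma^2\Big\{M^2+\frac{\sigma^2}{(\sigma+b)^2}\Big\}.$$

*Proof.* The mean is $-\psi R(b)$, which gives the first claim.

Let $(x_a,x_b,x_w)$ be indeterminates. For a polynomial $H$ in them, let $U[H]$ be its U-statistic based on $V_i=(V^a_i,V^b_i,V^w_i)$. The map $U$ is linear. For affine functions $l_1,\dots,l_j$, $U[l_1\cdots l_j]$ is the average of $l_1(V_{i_1})\cdots l_j(V_{i_j})$ over distinct indices. Thus $\widehat\psi=U[x_wx_aQ(x_b)]$.

The functions $l_a=x_a-\mu x_b$ and $l_w=x_w-\omega x_b$ vanish at $EV_i$. Expanding $(\omega x_b+l_w)(\mu x_b+l_a)Q(x_b)$ gives
$$\widehat\psi-\Lambda=U\big[-\omega\mu\,x_bR(x_b)-(\omega l_a+\mu l_w)R(x_b)+l_al_wQ(x_b)\big]. \tag{6}$$
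Each term has degree at most $J$ and has the form $l_1\cdots l_r\,g(x_b)$ with $r\le2$, where the $l_j(V_i)$ are centered and have bounded variance.

Write $g(x_b)=\sum_ig_i(x_b-b)^i$. The statistics $U[l_1\cdots l_r(x_b-b)^i]$ are completely degenerate and have different orders, so they are orthogonal. Symmetrizing a kernel does not increase its second moment. Each therefore has second moment at most
$$C\,2^{-(i+r)}\binom m{i+r}^{-1}\le C\,(i+r)!\,\sigma^{2(i+r)} .$$
Let $\xi$ have density $e^{-|\xi|^2}/\pi$ on $\mathbb C$, so that $E\,\xi^i\bar\xi^{\,j}=i!\,1(i=j)$. Put $\zeta=b+\sigma\xi$. It follows that
$$E\,U[l_1\cdots l_r\,g(x_b)]^2\le C\,E|(\sigma\xi)^rg(\zeta)|^2 .$$
By (5), the first two terms of (6) contribute at most $C\sigma^2M^2E\{(1+|\xi|^2)e^{\kappa|\xi|^2}\}$. For the third,
$$|Q(\zeta)|\le\frac1{\max(\sigma,|\zeta|)}+\frac M\sigma e^{\kappa(|\xi|+2)^2/2}.$$
This is immediate if $|\zeta|\ge\sigma$, and follows from the maximum principle on the disc of radius $\sigma$ otherwise. Finally, $\sigma+b\le(2+|\xi|)\max(\sigma,|\zeta|)$, and all the Gaussian moments involved are finite because $\kappa<1$. ∎

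**Bounds for the Fejér polynomial.** Let $x\in\mathbb C$ be at distance $d$ from $[0,1]$, and write $x=\sin^2(\theta/2)$. Then
$$\cosh(\operatorname{Im}\theta)=|x|+|1-x|\le1+2d,$$
so $|\operatorname{Im}\theta|\le2\sqrt d$. Moreover $T_J(1-2x)=\cos J\theta$, and $f_J(x)$ is a convex combination of the functions $e^{ij\theta}$, $|j|<J$. Hence
$$\max\{|T_J(1-2x)|,\ |f_J(x)|,\ J^2|xf_J(x)|\}\le e^{2J\sqrt d}. \tag{7}$$
For $0\le\beta\le1$, with the value 1 at $\beta=0$,
$$f_J(-\beta)=\frac{\sinh^2(J\operatorname{arsinh}\sqrt\beta)}{J^2\beta}\ge c\,(1+J^2\beta)\,e^{J\sqrt\beta}. \tag{8}$$
Maximizing over $y\ge0$ shows that $2J\sqrt{\sigma y}-\kappa y^2/2\le\frac32\kappa^{-1/3}(J^2\sigma)^{2/3}$. So for every $b\in[\beta,1]$, the polynomial (2) satisfies (5) with
$$M=\frac{1+\beta/\sigma+1/(J^2\sigma)}{f_J(-\beta)}\exp\Big\{\tfrac32\kappa^{-1/3}(J^2\sigma)^{2/3}\Big\},\qquad\text{and}\qquad b|R(b)|\le\frac{\beta+J^{-2}}{f_J(-\beta)}. \tag{9}$$

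### B. The upper bound in Theorem 1

Let $\widehat N$ be the numerator of $\widehat\tau$. Considering $\widehat w\ge\bar w/2$ and its complement, and using $|\tau|\le1$, gives
$$|\widehat\tau-\tau|\le6\big(|\widehat N-\bar\psi|+|\widehat w-\bar w|\big)/\bar w. \tag{10}$$
Also $E|\widehat w-\bar w|\le n^{-1/2}$.

Take $\lambda=1/10$ and $\kappa=1/2$. Then $J^{-2}\asymp h$, $J^2\sigma\ge c$ and $J\sqrt\sigma\le2^{1/4}(L/10)^{3/4}+1$. Since $\frac32\cdot2^{2/3}/10<1/4$, (8) and (9) yield
$$M\le CK^{1/4}e^{-J\sqrt\beta},\qquad b|R(b)|\le Che^{-J\sqrt\beta}.$$
Strata are independent, so Lemma 1 gives
$$E|\widehat N-\bar\psi|\le C\big\{he^{-J\sqrt\beta}+n^{-1/2}+m^{-1/2}K^{-1/4}e^{-J\sqrt\beta}\big\}.$$
Now use $m^{-1/2}K^{-1/4}\le Ch$, inequality (10) and $|\widehat\tau-\tau|\le3$. ∎

### C. The lower bound in Theorem 1

For two priors on the model, write $E_\pm$ for their expectations and $\mathrm{TV}$ for the total variation distance between the laws of the data. The triangle inequality gives, for any numbers $\tau_\pm$,
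$$\mathcal R\ge\tfrac12|\tau_+-\tau_-|(1-\mathrm{TV})-\max_\pm E_\pm|\tau-\tau_\pm|. \tag{11}$$
We take $\tau_\pm=E_\pm\bar\psi/E_\pm\bar w$, for which
$$|\tau-\tau_\pm|\le\big(|\bar\psi-E_\pm\bar\psi|+|\bar w-E_\pm\bar w|\big)/E_\pm\bar w. \tag{12}$$

#### C.1 The parametric term

Let everyone survive. In each stratum, a share $1-\delta$ are always-takers with $Y(1)\sim\text{Bernoulli}(1/2)$. The others are compliers with $Y(0)=0$ and $Y(1)\sim\text{Bernoulli}(1/2\pm\theta)$, where $\theta=\min\{1/2,1/(8\delta\sqrt n)\}$. The two experiments differ only in $n$ Bernoulli$(1/2\pm\delta\theta)$ outcomes, so $\mathrm{TV}\le1/2$ by Pinsker's inequality. Thus
$$\mathcal R\ge c\min\{1,1/(\delta\sqrt n)\}. \tag{13}$$

#### C.2 A least favorable family

Fix $u\in(0,1/4]$ and let $u'=u/(1+u)$. For $b\in[u,1]$, define a stratum law by
$$P(DS=1\mid Z=1)=(1+b)/2,\qquad P(DS=1\mid Z=0)=(1-b)/2,$$
and by the following conditional laws, none of which depends on $b$.

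- Given $DS=1$, $Y$ is Bernoulli$(u)$ in arm 1 and zero in arm 0.
- Given $DS=0$, the pair $(D,S)$ equals $(1,0),(0,1),(0,0)$ with probabilities $u,\frac12,\frac12-u$ in arm 1, and $0,\frac12+u',\frac12-u'$ in arm 0. Untreated survivors have $Y=0$.

Then $b_1=b$, $a_0=0$, and
$$a_1=\frac{u(1+b)}2,\qquad b_0=\frac{b+u'(1+b)}2,\qquad p=b+\frac{u(1-b)}2 .$$
In particular, $a_1\le u$ and $\max(u,b/2)\le b_0\le b\le p\le3b/2$.

To realize this law, give always-takers the $D=1$ cells of arm 0 and never-takers the $D=0$ cells of arm 1, with $S(0)=S(1)$ for both. Among compliers, take nested survival sets of masses $b_0\le b$. Let $Y(0)=0$, and let $Y(1)$ be Bernoulli$(a_1/b)$ independently of $S(0)$. Assumptions 2, 3, 4(a) and 4(b) all hold.

For either choice of weight, $w$ is affine in $b$, and
$$\psi=\frac{wa_1}b=(\text{affine in }b)+\frac{\alpha u^2}b,\qquad \tfrac15\le\alpha\le\tfrac12,\qquad u\le w\le\tfrac32b,\qquad0\le\psi\le\tfrac32u, \tag{14}$$
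where $\alpha$ does not depend on $b$. The $2m$ signs $s_i=(2Z_i-1)(2D_iS_i-1)$ are independent, have mean $b$, and are sufficient for $b$.

For Remark 4, make every unit with $DS=0$ an untreated survivor with $Y=0$, and take the constant weight to be $u$, which leaves $\tau$ unchanged. Then (14) and sufficiency still hold, and the arguments below apply.

#### C.3 Priors with matching moments

**Lemma 2.** *Let $u\ge h_0>0$, $y=\sqrt{u/h_0}$ and $j\ge1$. There are probability measures $\pi_\pm$ on $[u,3u+h_0j^2]$ whose moments agree up to order $j+1$, whose mean is at most $2u$, and for which*
$$\Big|\int\frac{u^2}b\,d(\pi_+-\pi_-)\Big|\ge \frac{ue^{-7y}}{66}.$$

*Proof.* Take the $j+3$ nodes $u$, $2u$ and $3u+h_0i^2$, $0\le i\le j$. Let $\nu$ put mass $1/\prod_{x'\ne x}(x-x')$ on node $x$. This divided difference annihilates polynomials of degree at most $j+1$, and $|\int b^{-1}d\nu|$ is the reciprocal of the product of the nodes.

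Put $\Gamma=1/(h_0^j\,j!^2)$ and $g(x)=\prod_{i=0}^j(x+h_0i^2)^{-1}$. Euler's product for $\sinh$ gives
$$\Gamma x^{-1}e^{-\pi\sqrt{x/h_0}}\le g(x)\le\Gamma x^{-1}.$$
The absolute masses at $u$ and $2u$ are $g(2u)/u$ and $g(u)/u$. Since
$$\prod_{0\le l\le j,\ l\ne i}|i^2-l^2|\ge\tfrac12(j-i)!\,(j+i)!\ge \tfrac12j!^2,$$
the absolute mass at $3u+h_0i^2$ is at most $2\Gamma/\{(2u+h_0i^2)(u+h_0i^2)\}$. Therefore
$$\int b\,d|\nu|\le\frac{5\Gamma}{2u}+3\Gamma\sum_{i\ge0}\frac1{u+h_0i^2}\le\frac{11\Gamma y}u,\qquad \Big|\int\frac{u^2}b\,d\nu\Big|=\frac{g(3u)}2\ge\frac{\Gamma e^{-\pi\sqrt3\,y}}{6u}.$$
Rescale $\nu$ so that $\int b\,d|\nu|=u$. Its total variation is then at most one. Its positive and negative parts have equal mass, and adding the same atom at $u$ to each gives $\pi_\pm$. The bound follows from $y\le e^y$ and $\pi\sqrt3+1<7$. ∎

#### C.4 Completion of the proof

If $K=1$, then $h\le n^{-1/2}$ and (13) suffices. If $m>L$ and $\beta>\sqrt{L/m}/200$, then $\sqrt{\beta/h}\ge cL$. Hence $he^{-C\sqrt{\beta/h}}\le n^{-1/2}$ for large $C$, and (13) again suffices. Exclude these two cases.

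Put $\ell=\min(m,L)$, $j=\lceil2\ell\rceil$, $h_0=h/200$ and $u=\max(\beta,h_0)$. In $\lfloor K/2\rfloor$ strata, draw $b$ independently from the prior $\pi_\pm$ of Lemma 2. In the others, let a share $2\delta$ be compliers, let everyone survive, and let $Y=0$. The largest support point satisfies
$$B=3u+h_0j^2\le3\beta+0.06\sqrt{\ell/m}\le\sqrt{\ell/m}\le1 .$$
Both priors are therefore supported on $\mathcal P(\delta,\beta)$.

Relative to fair signs, a stratum has likelihood $\prod_i(1+bs_i)$. Products of signs over distinct subsets are orthonormal. The squared $L^2$ distance between the two mixture likelihoods is thus
$$\sum_{i>j}\binom{2m}i\Big\{\int b^i\,d(\pi_+-\pi_-)\Big\}^2 .$$
This is zero if $m\le L$. Otherwise $B\le0.075\sqrt{L/m}$, and the sum is at most $\sum_{i>j}(2emB^2/i)^i\le e^{-4j}$. In both cases $\mathrm{TV}\le Ke^{-4L}\le1/2$.

The priors give the same value $W=E_\pm\bar w\le2\delta+3u$. By (12), (14), Lemma 2 and $E_\pm b^2\le2Bu$,
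$$|\tau_+-\tau_-|\ge \frac{cue^{-7y}}W,\qquad E_\pm|\tau-\tau_\pm|\le\frac{C\sqrt{Bu/K}}W,\qquad y=\max\{1,\sqrt{\beta/h_0}\}.$$
Let $C_1$ be a large constant.

If $ue^{-7y}\ge C_1\sqrt{Bu/K}$, then (11) gives $\mathcal R\ge cue^{-7y}/(\delta+u)$. This is at least $c$ when $\delta<h_0$, and at least $c(h/\delta)e^{-C\sqrt{\beta/h}}$ when $\delta\ge h_0$.

Otherwise $h_0e^{-14y}\le C_1^2B/K\le Cn^{-1/2}$, and (13) suffices. Together with (13), this proves the lower bound.

For the last statement of Theorem 1, note that $n^{-1/2}\le Ch$, so $\mathcal R\le Ch/\delta$. If $\delta/h$ stays bounded along a subsequence, so does $\beta/h$, and $r(C)$ stays away from zero. ∎

### D. Proof of Proposition 1

Setting $z=0$ in (3) gives $\rho_A(\gamma)\le(1+\gamma)/2$. Admissibility is preserved when $\gamma$ increases.

Suppose that $(R_i,t_i)$ is admissible for $(A,\gamma_i)$, $i=1,2$. For positive integers $j,l$, the pair $(R_1^jR_2^l,\ jt_1+lt_2)$ is admissible for the average of $\gamma_1,\gamma_2$ with weights proportional to $jt_1,lt_2$. Its value is the same average of the two values. These weights are dense, so $\rho_A$ is concave and nondecreasing. The same then holds for $\rho$.

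Put
$$\rho_0(\gamma)=\min_{d>0}\frac{1+\gamma d^2}{2\sqrt d}=\frac23(3\gamma)^{1/4}.$$
For $H\ge A$, let $R(z)=T_j\{1-2(z-1)/H\}$. By (7), it is admissible with $t=2j/\{\rho_0(\gamma)\sqrt H\}$. Also $\log R(0)\ge2j\operatorname{arsinh}(H^{-1/2})-\log2$. Letting $j\to\infty$ and then $H\to\infty$ gives $\rho\ge\rho_0$. A finite, concave, nondecreasing and unbounded function on $(0,\infty)$ is continuous and strictly increasing.

For the upper bound, let $\gamma<1/4$, $r=(4\gamma)^{-1/2}>1$ and $A=1+r$. Consider the disc $|z-1|<r$ slit along $[1,A]$. For an admissible pair, the subharmonic function $\log|R|$ is at most $0$ on the slit and at most $5t/8$ on the circle. The map $z\mapsto\sqrt{(z-1)/r}$ sends this domain to the upper unit half-disc and sends $0$ to $ir^{-1/2}$. The harmonic measure of the semicircle at that point is $(4/\pi)\arctan(r^{-1/2})$. The maximum principle gives
$$\log|R(0)|\le\frac{5t}8\cdot\frac4\pi\arctan\{(4\gamma)^{1/4}\}.$$
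Setting the two bounds on $\rho$ equal to $1/2$ gives the bounds on $\gamma_*$. ∎

### E. Proofs of Theorems 2 and 3

Throughout this section $K\to\infty$, $m/L\to\infty$ and $F/L\to\gamma\in(0,\infty)$, so $\beta\to0$. For Theorem 3 this is no restriction, because lowering $\beta$ enlarges the model. Constants may depend on any quantity held fixed as $K\to\infty$.

#### E.1 The explicit estimator

Say that a sequence of polynomials with $R(0)=1$ and degree $o(m)$ has *exponent $\varphi$* on a set if, uniformly for $b$ in that set,
$$b|R(b)|\le\sigma K^{-\varphi+o(1)},\qquad\text{and (5) holds with }M\le K^{1/2-\varphi+o(1)}\text{ and a fixed }\kappa<1 .$$
Suppose that every stratum uses a polynomial with exponent $\varphi$ at its own $b\ge\beta$. Lemma 1 and independence then give
$$E\Big|\frac1K\sum_k(\widehat\psi_{dk}-\Lambda_{dk})\Big|\le Cn^{-1/2}\big\{K^{1/2-\varphi+o(1)}+L^{-1/2}\big\}. \tag{15}$$
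If $\varphi>1/2$, this is $o(n^{-1/2})$, and so
$$\widehat N-\tau\widehat w=n^{-1}\sum_{k,i}\phi_{ki}+o_P(n^{-1/2}).$$
Since $\bar w\sqrt n\ge\beta\sqrt n\to\infty$, we have $\widehat w/\bar w\to1$ in probability, and the clipping is inactive with probability tending to one. This gives (4).

For the polynomial (2) with $\lambda=1/3$, we have $J=o(m)$, $(J^2\sigma)^{2/3}\sim L/3$ and $2J\sqrt\beta\sim\rho_0(\gamma)L$. By the equality in (8), $f_J(-\beta)=K^{\rho_0(\gamma)+o(1)}$. Taking $\kappa$ close to one in (9) shows that it has every exponent $\varphi<\rho_0(\gamma)$ on $[\beta,1]$. Since $\rho_0(\gamma)>1/2$ exactly when $\gamma>27/256$, (4) holds for the explicit estimator.

#### E.2 Attaining the exponent $\rho(\gamma)$

Fix a small $\eta\in(0,1/2)$, and put $\gamma'=(1-\eta)^2\gamma$ and $\varphi=\rho(\gamma')-\eta>0$. Use $\lceil\eta m\rceil$ pairs per stratum to compute pilot means $\widetilde b_{dk}$. Use the other $m'$ pairs for everything else. By Hoeffding's inequality,
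$$P\Big(\max_{d,k}|\widetilde b_{dk}-b_{dk}|>A\beta/4\Big)\le4K\exp(-\eta A^2F/64).$$
Fix $A$ so large that, eventually, this is at most $4/K$ and $A\beta/4\ge\sqrt{L/(2m')}$. Condition on pilot data outside this event.

If $\widetilde b_{dk}>A\beta/2$, then $b_{dk}\ge A\beta/4$. Use (2) with floor $\sqrt{L/(2m')}$ and $\lambda=1/3$. It has exponent $3/4$, because $\rho_0(1)>3/4$.

If $\widetilde b_{dk}\le A\beta/2$, then $b_{dk}\in[\beta,A\beta]$. Choose a fixed pair $(R_0,t)$, admissible for $(A,\gamma')$, with $\log|R_0(0)|\ge t\varphi$. Use
$$R(b)=\{R_0(b/\beta)/R_0(0)\}^{\lfloor L/t\rfloor}.$$
Its degree is $O(L)=o(m)$. For $b\in[\beta,A\beta]$, (3) gives
$$|R(b)|\le CK^{-\varphi},\qquad|R(\zeta)|\le CK^{1/2-\varphi}\exp\{\gamma'L|\zeta-b|^2/(2\beta^2)\}.$$
Here $\sigma^2\sim1/(2m')$, so $\gamma'L\sigma^2/\beta^2\to1-\eta$. Also
$$1+|\zeta|/\sigma\le(1+A\beta/\sigma)(1+|\zeta-b|/\sigma),\qquad \beta/\sigma=O(\sqrt L).$$
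Thus $R$ has exponent $\varphi$ on $[\beta,A\beta]$, with $\kappa=1-\eta/2$.

By (10) and (15), the risk is at most $K^{-\min(\varphi,1/2)+o(1)}+12/K$. Letting $\eta\downarrow0$ and using the continuity of $\rho$ proves the upper bound in Theorem 2.

If $\gamma>\gamma_*$, then $\varphi>1/2$ for all small $\eta$. The argument of E.1 gives (4), with the average of $\phi_{ki}$ taken over the non-pilot pairs. That average differs from the full average by a centered variable of variance $O(\eta/n)$, with a constant free of $\eta$. Hence the remainder $r_\eta$ in (4) satisfies
$$\limsup_{K\to\infty}\ \sup_{\mathcal P(\beta,\beta)}E\min(1,|r_\eta|)=O(\sqrt\eta).$$
Letting $\eta$ tend to zero slowly enough proves (4).

#### E.3 The confidence interval

The argument for (10) shows that the clipped estimates of $\mu_{dk}$ and $\omega_{dk}$ have mean absolute error $O(F^{-1/2})$. Sample covariances of the pair differences have mean absolute error $O(m^{-1/2})$, and $\widehat\tau$ is consistent. All these quantities are bounded, so $E|\widehat v-v|\to0$ uniformly. The $\phi_{ki}$ are independent and uniformly bounded. Lyapunov's theorem and (4) give the stated coverage when $v\ge v_0$. This completes the proof of Theorem 3. ∎

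#### E.4 The lower bound in Theorem 2

If $\rho(\gamma)\ge1/2$, use (13). Otherwise, fix any $\varphi\in(\rho(\gamma),1/2)$. Choose $A$ and $\eta\in(0,1)$ such that
$$\{1+(2\gamma+2)\eta\}\,\rho_A(\gamma)\le\varphi .$$

Use the family of C.2 with $u=\beta$ and $b\in I=[\beta,A\beta]$. Let $\nu_0$ be uniform on a grid in $I$ with $O(1)$ points, such that every point of $I$ is within $\eta\beta$ of the grid. Let $P_0$ be the law of one stratum's signs under $\nu_0$, and let $\|\cdot\|_0$ be the norm of $L^2(P_0)$. Define
$$e_K=\inf_g\Big\{\sup_{b\in I}|E_bg-\beta/b|+K^{-1/2}\|g\|_0\Big\},$$
where $g$ ranges over real functions of the signs.

*Step 1: $e_K\ge cK^{-\varphi}$.* Put $e'=\max(e_K,K^{-1/2})$, and take $g$ with objective at most $2e'$. The mean $E_bg$ is a polynomial in $b$, so it extends to $\mathbb C$. For a grid point $x$ and $\zeta\in\mathbb C$,
$$E_x\Big|\prod_{i=1}^{2m}\frac{1+\zeta s_i}{1+xs_i}\Big|^2=\Big(1+\frac{|\zeta-x|^2}{1-x^2}\Big)^{2m},\qquad E_xg^2\le C\|g\|_0^2 .$$
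Apply the Cauchy–Schwarz inequality at the grid point nearest to $\zeta=\beta z$. This gives
$$|E_{\beta z}g|\le Ce'K^{1/2}\exp\Big[\frac{F\{d_A(z)+\eta\}^2}{2(1-A^2\beta^2)}\Big].$$
Consider the real polynomial
$$R(z)=\frac{1-zE_{\beta z}g}{2Ae'} .$$
It is bounded by one on $[1,A]$. Write $d=d_A(z)$. We have $(d+\eta)^2\le(1+\eta)d^2+2\eta$, $1+|z|\le Ce^{d^2}$ and $1/e'\le K^{1/2}$. Therefore
$$\log|R(z)|\le\frac L2\Big[1+2\gamma\eta+o(1)+\{\gamma(1+\eta)+o(1)\}d^2\Big],$$
where the $o(1)$ terms do not depend on $z$. For large $K$, $R$ is thus admissible for $(A,\gamma)$ with $t=\{1+(2\gamma+2)\eta\}L$. Hence
$$-\log(2Ae')=\log|R(0)|\le t\rho_A(\gamma)\le\varphi L .$$
So $e'\ge cK^{-\varphi}$. Since $\varphi<1/2$, we have $e'=e_K$ for large $K$.

*Step 2: two priors.* Equip $C(I)\oplus L^2(P_0)$ with the norm $\|f\|_\infty+K^{-1/2}\|g\|_0$. Then $e_K$ is the distance from $(\beta/b,0)$ to the subspace of pairs $(E_bg,g)$. By the Hahn–Banach and Riesz theorems, there are a signed measure $\Delta$ on $I$ and a function $q$ with
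$$|\Delta|(I)\le1,\qquad\|q\|_0\le K^{-1/2},\qquad\int\frac\beta b\,d\Delta=e_K,\qquad\int E_bg\,d\Delta=\int qg\,dP_0\ \text{ for all }g .$$
Taking $g=1$ gives $|\Delta(I)|\le K^{-1/2}$. Put $\Delta'=\Delta-\Delta(I)\nu_0$, with positive and negative parts $\Delta'_\pm$, and define
$$\pi_\pm=\tfrac14\Delta'_\pm+\{1-\tfrac14\Delta'_+(I)\}\nu_0 .$$
These are probability measures, and both dominate $\frac34\nu_0$. The difference between their mixture laws has $P_0$-density $\{q-\Delta(I)\}/4$. Their $\chi^2$ divergence is therefore at most $1/(12K)$. If $b$ is drawn independently in all $K$ strata, the divergence is at most $e^{1/12}-1$, so $\mathrm{TV}\le1/2$.

*Step 3: separation.* Let $g$ be the average of the signs. Then $E_bg=b$ and $\|g\|_0^2\le A^2\beta^2+1/(2m)\le C\beta^2$. It follows that
$$\Big|\int b\,d\Delta'\Big|\le C\beta K^{-1/2},\qquad\int\frac\beta b\,d\Delta'\ge e_K-K^{-1/2}.$$
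On $I$ we have $\beta\le w\le\frac32A\beta$, and the affine functions in (14) have bounded slopes. By (12) and (14),
$$|\tau_+-\tau_-|\ge ce_K-CK^{-1/2},\qquad E_\pm|\tau-\tau_\pm|\le CK^{-1/2}.$$
Inequality (11) and Step 1 give $\mathcal R(\beta,\beta)\ge cK^{-\varphi}$ for large $K$. Letting $\varphi\downarrow\rho(\gamma)$ completes the proof of Theorem 2. ∎
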